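\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rmk}{Remark}[section]

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Trace}}

\begin{document}

\title{Exact Hypergraph Clustering via Convex Relaxation:\\ A Short Proof by Counting Last Exits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Lee, Kim and Chung that a semi-definite program exactly recovers the communities of the weighted $d$-uniform hypergraph stochastic block model, with no restriction on their number or relative sizes. We give a short proof of the full theorem, with an explicit constant. The only concentration result it quotes is the scalar Bernstein inequality. The hard part of the original proof, a spectral norm bound obtained by the Friedman--Kahn--Szemer\'edi method, is replaced by one elementary count of closed walks. The count rests on the fact that the last exits of a walk from all its vertices can be recorded with one bit per step of the walk.
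\end{abstract}

\section{Introduction}

Hypergraphs record interactions among groups of objects, and clustering them means finding the sets of nodes inside which these interactions are strongest. A convenient approach is to add up, for each pair of nodes, the weights of the edges containing the pair, and to pass the resulting \emph{similarity matrix} to a semi-definite program (SDP). Lee, Kim and Chung \cite{LKC} proved that such an algorithm, which they named \textsf{CRTMLE}, achieves exact recovery in a weighted block model that allows sparse hypergraphs, many communities, and very unequal community sizes.

This paper gives a simpler proof of their main theorem. The difficulty lies in the spectral norm of the centered similarity matrix. Its entries are dependent, its expected row sums may be only logarithmic in the number $n$ of nodes, and the matrix Bernstein inequality loses a factor $\sqrt{\log n}$ that the theorem cannot afford.

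\subsection{Main Contributions}

Let $\nu$ denote the natural upper bound on the expected entries of the similarity matrix, defined in \eqref{eq:params} below. Our proof is built from three observations.
\begin{enumerate}
\item The recovery condition forces the signal to exceed a large multiple of $\log n$. A norm bound of order $\sqrt{n\nu}+\log n$ therefore suffices.
\item Sorting the nodes of each edge writes the noise as a sum of $\binom d2$ adjacency matrices of multigraphs, each with independent edge weights.
\item In the trace expansion for a multigraph, the last exit from a vertex must reuse an old edge. Although one such exit may have many options, there are at most $2^{\ell}$ options for all of them together in a walk of length $\ell$. Trivial bounds on the other steps then give the estimate in 1).
\end{enumerate}

Sections \ref{sec:setup} and \ref{sec:alg} recall the model and the algorithm. Section \ref{sec:main} states the theorem and compares the proofs. Section \ref{sec:proof} derives the theorem from two estimates, which are proved in Appendices \ref{app:norm} and \ref{app:avg}. Section \ref{sec:conc} concludes.

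\subsection{Related Works}

\subsubsection{Convex Relaxations for Clustering}
Kim, Bandeira and Goemans \cite{KBG} analyzed an SDP on the similarity matrix for two equal communities, and \cite{LKC} treated the general case. The deterministic part of \cite{LKC} follows \cite{CX,CLX} in splitting the noise along the span of the community indicators. We keep this splitting, and we write it with a trace inequality in the manner of Fei and Chen \cite{FC}. Our Lemma \ref{lem:avg} is the same Bernstein computation as in \cite{LKC}. No novelty is claimed for these two parts.

\subsubsection{Spectral Norms of Sparse Random Matrices}
Three lines of work are relevant.

\smallskip\noindent\textbf{Nets and discrepancy.}
The norm bound in \cite{LKC} uses the method of Friedman, Kahn and Szemer\'edi \cite{FKS}, and imports its two main combinatorial lemmas from \cite{CGJ}. Recent bounds for sparse tensors \cite{LP,ZZ} rely on related decompositions into light and heavy parts.

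\smallskip\noindent\textbf{Reduction to independent entries.}
The closest earlier simplification is due to Gaudio and Joshi \cite[Theorem 5]{GJ}, who bound the expected norm for unweighted hypergraphs of at most logarithmic degree. They symmetrize, couple with a homogeneous model, and rearrange $d^2-d$ independent copies into matrices with independent entries. They then quote a bound of \cite{HWX}, which rests on Seginer's theorem \cite{Seg}. Observation 2) is a deterministic version of their reduction. Ordering indices to gain independence is also a familiar device for symmetric tensors; see, \emph{e.g.}, \cite{LP}.

\smallskip\noindent\textbf{The trace method.}
Encoding closed walks by the types of their steps goes back to F\"uredi and Koml\'os \cite{FK}. Vu's refinement \cite{Vu} gives the right order for random graphs of expected degree $\Omega(\log^4 n)$, which does not cover the present theorem. Sharper results use comparison with Gaussian matrices \cite{BvH} or non-backtracking walks \cite{BBK}. Our encoding is of the F\"uredi--Koml\'os kind, but gives up the leading constant. The idea of singling out last exits is borrowed from the classical enumeration of Euler tours \cite{AB}.

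\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, and $\mathbf I_n$ and $\mathbf 1_{n\times n}$ for the identity and all-one matrices. For a matrix $\mathbf M$, the symbols $\|\mathbf M\|$, $\|\mathbf M\|_1$ and $\|\mathbf M\|_\infty$ stand for the spectral norm, $\sum_{i,j}|\mathbf M_{ij}|$ and $\max_{i,j}|\mathbf M_{ij}|$. The inner product of matrices is entrywise, and logarithms are natural. We set $\binom ab=0$ when $a<b$.

\section{Problem Setup}
\label{sec:setup}

Fix integers $n\ge d\ge2$, and let $\mathcal E$ be the family of $d$-element subsets of $[n]$. The nodes are partitioned into non-empty communities $C_1^*,\dots,C_k^*$ of sizes $s_1,\dots,s_k$. The smallest size is denoted by $s$.

\begin{defi}[The $d$\textsf{-WHSBM}]
Let $0\le q<p\le1$. A sample of the \emph{weighted $d$-uniform hypergraph stochastic block model} is a family of independent random weights $W_e\in[0,1]$, $e\in\mathcal E$, where $W_e$ has mean $p$ if $e$ lies inside one community and mean $q$ otherwise.
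\end{defi}

Nothing else is assumed about the laws of the weights, and $p$, $q$ and the partition may depend on $n$. The goal is to find the \emph{cluster matrix} $\bX^*$, whose $(i,j)$ entry is $1$ if $i$ and $j$ share a community and $0$ otherwise.

\section{Algorithm Description}
\label{sec:alg}

\begin{defi}[Similarity Matrix]
The matrix $\bA\in\mathbb R^{n\times n}$ has zero diagonal and $\bA_{ij}=\sum_{e\supseteq\{i,j\}}W_e$ for $i\ne j$.
\end{defi}

Given a tuning parameter $\lambda$, \textsf{CRTMLE} solves
\begin{equation}
\label{eq:sdp}
\begin{split}
\max_{\bX}\ &\langle \bA-\lambda\mathbf 1_{n\times n},\bX\rangle\\
\text{subject to }&\bX\succeq \mathbf O;\quad \Tr(\bX)=n;\\
&0\le \bX_{ij}\le1,\ \forall i,j\in[n],
\end{split}
\end{equation}
and then clusters the rows of the solution. If the solution is $\bX^*$, the communities are the classes of equal rows. Note that $\bX^*$ is feasible, and that every feasible matrix has unit diagonal.

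\section{Main Results}
\label{sec:main}

\subsection{Performance Analysis of \textnormal{\textsf{CRTMLE}}}

Put
\begin{equation}
\label{eq:params}
N:=\binom{n-2}{d-2},\quad \nu:=Np,\quad \gamma:=\binom{s-2}{d-2}(p-q).
\end{equation}
Every pair of nodes lies in $N$ edges. For a pair in $C_a^*$, exactly $\binom{s_a-2}{d-2}$ of these are contained in $C_a^*$. Hence, for $i\neq j$,
\begin{equation}
\label{eq:means}
\begin{aligned}
\E[\bA_{ij}]&\ge Nq+\gamma &&\text{if }\bX^*_{ij}=1,\\
\E[\bA_{ij}]&= Nq &&\text{if }\bX^*_{ij}=0.
\end{aligned}
\end{equation}
These two levels are called $p_n^-$ and $q_n^+$ in \cite{LKC}. In our notation, the main theorem of that paper reads as follows.

\begin{thm}[{Exact Recovery, \cite[Theorem IV.1]{LKC}}]
\label{thm:main}
Let $c_1=(500d^2)^2$. Under the $d$\textnormal{\textsf{-WHSBM}}, suppose that
\begin{equation}
\label{eq:lambda}
Nq+\tfrac14\gamma\le\lambda\le Nq+\tfrac34\gamma
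\end{equation}
and
\begin{equation}
\label{eq:cond}
s^2\gamma^2\ge c_1\,\nu\,(s\log n+n).
\end{equation}
Then, with probability at least $1-3n^{-11}$, the only maximizer of \eqref{eq:sdp} is $\bX^*$.
\end{thm}

\subsection{Comparison with Literature}

\begin{rmk}[Strength of the statement]
Conditions \eqref{eq:lambda} and \eqref{eq:cond} are those of \cite{LKC}, where the failure probability is $6n^{-11}$. The constant $c_1$ produced by the proof there also depends on $d$, and it is larger than ours.
\end{rmk}

\begin{rmk}[What is removed]
The proof in \cite{LKC} needs a net of the sphere, separate treatments of light and heavy couples, Bennett's inequality, a bound on row sums, and the two discrepancy lemmas of \cite{CGJ}. The route of \cite{GJ} needs symmetrization, a coupling, and a norm theorem for sparse matrices with independent entries. Appendix \ref{app:norm} uses none of these. It starts from $\|\bH\|^{2m}\le\Tr(\bH^{2m})$ and ends with Markov's inequality.
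\end{rmk}

\begin{rmk}[The norm bound]
Our contribution is the proof of Theorem \ref{thm:norm} below, not the inequality itself. The bound $O(\sqrt{n\nu})$ of \cite[Theorem VII.1]{LKC} is stronger when $\log n\lesssim n\nu\ll\log^2n$. We do not reprove that refinement, because Theorem \ref{thm:main} does not need it in any regime; see \eqref{eq:rho}.
\end{rmk}

\section{Proof of Main Result}
\label{sec:proof}

Write $\bB:=\bA-\E[\bA]$ and $\xi_e:=W_e-\E[W_e]$. The $\xi_e$ are independent and centered. Since $W_e^2\le W_e$, they satisfy
\begin{equation}
\label{eq:xi}
|\xi_e|\le1,\qquad \E|\xi_e|^j\le\E[\xi_e^2]\le p\quad(j\ge2).
\end{equation}

\subsection{Concentration Bounds}

The first estimate is proved in Appendix \ref{app:norm}.

\begin{thm}
\label{thm:norm}
With probability at least $1-n^{-11}$,
\[
\|\bB\|\le 96d^2\max\{\sqrt{n\nu},\,\log n\}.
\]
\end{thm}

Let $\bP$ be the orthogonal projection that averages over each community. Thus $\bP_{ij}=1/s_a$ for $i,j\in C_a^*$, and all other entries vanish. The second estimate is proved in Appendix \ref{app:avg}.

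\begin{lem}
\label{lem:avg}
With probability at least $1-2n^{-11}$,
\[
\|\bP\bB\|_\infty\le\frac{7d^2}{s}\max\{\sqrt{s\nu\log n},\,\log n\}.
\]
\end{lem}

\subsection{Proof of Theorem \ref{thm:main}}

Set $\rho:=s\gamma/(500d^2)$, so that \eqref{eq:cond} reads $s\nu\log n+n\nu\le\rho^2$. In particular $\rho,\gamma>0$. From $\gamma\le\nu$ we get $\rho\le s\nu$, and so $\rho\log n\le s\nu\log n\le\rho^2$. Therefore
\begin{equation}
\label{eq:rho}
\max\{\sqrt{n\nu},\ \sqrt{s\nu\log n},\ \log n\}\le\rho .
\end{equation}
By Theorem \ref{thm:norm} and Lemma \ref{lem:avg}, with probability at least $1-3n^{-11}$,
\begin{equation}
\label{eq:good}
\frac{\|\bB\|}{s}+3\|\bP\bB\|_\infty\le\frac{117d^2\rho}{s}<\frac\gamma4 .
\end{equation}

Assume \eqref{eq:good}, and let $\bX\ne\bX^*$ be feasible. With $\bD:=\bX^*-\bX$ and $\bQ:=\mathbf I_n-\bP$, the objective value of $\bX^*$ minus that of $\bX$ is
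\[
\underbrace{\langle\bB-\bQ\bB\bQ,\bD\rangle}_{\text{(Q1)}}
+\underbrace{\langle\bQ\bB\bQ,\bD\rangle}_{\text{(Q2)}}
+\underbrace{\langle\E[\bA]-\lambda\mathbf 1_{n\times n},\bD\rangle}_{\text{(Q3)}}.
\]

\subsubsection{Lower bound of \textnormal{(Q1)}}
We have $\bB-\bQ\bB\bQ=\bP\bB+(\bP\bB)^\top-\bP\bB\bP$, and each entry of $\bP\bB\bP$ is an average of entries of $\bP\bB$. Hence
\[
\text{(Q1)}\ge-3\|\bP\bB\|_\infty\|\bD\|_1 .
\]

\subsubsection{Lower bound of \textnormal{(Q2)}}
Since $\bQ\bX^*=\mathbf O$, the matrix $\mathbf Y:=-\bQ\bD\bQ=\bQ\bX\bQ$ is positive semi-definite. Since $\Tr(\bD)=0$, its trace is $-\langle\bQ,\bD\rangle=\langle\bP,\bD\rangle\le\|\bD\|_1/s$. Hence
\[
\text{(Q2)}=-\langle\bB,\mathbf Y\rangle\ge-\|\bB\|\Tr(\mathbf Y)\ge-\frac{\|\bB\|}{s}\|\bD\|_1 .
\]

\subsubsection{Lower bound of \textnormal{(Q3)}}
The matrix $\bD$ is zero on the diagonal, non-negative within communities, and non-positive across them. By \eqref{eq:means} and \eqref{eq:lambda}, for $i\ne j$ the number $\E[\bA_{ij}]-\lambda$ is at least $\gamma/4$ within communities and at most $-\gamma/4$ across them. Hence
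\[
\text{(Q3)}\ge\frac\gamma4\|\bD\|_1 .
\]

By \eqref{eq:good}, the three lower bounds have a positive sum. So $\bX^*$ is the only maximizer. \qed

\section{Conclusion}
\label{sec:conc}

We derived the exact recovery theorem of \cite{LKC} from a count of closed walks and one application of Bernstein's inequality. The recovery condition tolerates a constant factor and an additive $\log n$ in the spectral norm. At that precision, the last exits are the only steps of a walk that have to be counted with care.

\appendices

\section{Proof of Theorem \ref{thm:norm}}
\label{app:norm}

\subsection{Reduction to Multigraphs}

For $1\le\alpha<\beta\le d$, regard each $e=\{i_1<\dots<i_d\}\in\mathcal E$ as an ordinary edge whose two endpoints are $i_\alpha$ and $i_\beta$. This gives a loopless multigraph on $[n]$ with edge set $\mathcal E$ and at most $N$ edges between any two vertices. Let $\bH^{\alpha\beta}$ be the symmetric matrix whose $(i,j)$ entry is the sum of $\xi_e$ over the edges with endpoints $i$ and $j$. Two nodes of $e$ occupy exactly one pair of positions in $e$, so
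\begin{equation}
\label{eq:split}
\bB=\sum_{\alpha<\beta}\bH^{\alpha\beta}.
\end{equation}

Fix one of these multigraphs, with matrix $\bH$. Let $m\ge1$ be an integer and $K:=\max\{\sqrt{n\nu},\,m\sqrt\nu,\,m\}$. We will show that
\begin{equation}
\label{eq:moment}
\E\|\bH\|^{2m}\le\E\Tr(\bH^{2m})\le n\,(8K)^{2m}.
\end{equation}

\subsection{Counting Closed Walks}

The first inequality holds because $\bH$ is symmetric. The trace is the sum of $\xi_{e_1}\cdots\xi_{e_{2m}}$ over all closed walks
\[
v_0,\ e_1,\ v_1,\ \dots,\ e_{2m},\ v_{2m}=v_0
\]
in the multigraph. A term has mean zero if some edge occurs exactly once, so we keep only the walks that use each of their edges at least twice. Such a walk has $r\le m$ distinct edges. By independence and \eqref{eq:xi}, it contributes at most $p^r$.

\subsubsection{Labeling the steps}
Give step $t$, which goes from $v_{t-1}$ to $v_t$ along $e_t$, the label
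\begin{itemize}
\item \textsf F (first entrance) if $v_t$ has not been visited before;
\item \textsf C (cycle) if $v_t$ has been visited before but $e_t$ has not been used before;
\item \textsf L (last exit) if $v_{t-1}$ is never visited again;
\item \textsf O (other) in all remaining cases.
\end{itemize}
The \textsf F and \textsf C steps are exactly those that use an edge for the first time. The edge of an \textsf L step cannot be used later, because the walk never returns to its endpoint $v_{t-1}$. As it is used at least twice, it was used earlier. So each step has exactly one label.

Every visited vertex other than $v_0$ accounts for one \textsf F step and one \textsf L step, while $v_0=v_{2m}$ accounts for neither. The numbers of \textsf F, \textsf C, \textsf L and \textsf O steps are therefore of the form
\[
f,\quad c,\quad f,\quad 2m-2f-c,\qquad\text{with } f+c=r\le m .
\]

\subsubsection{Recording the last exits}
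At an \textsf L step, list the distinct edges used so far that have $v_{t-1}$ as an endpoint, in order of first use. The \emph{rank} of the step is the position of $e_t$ in this list.

Different \textsf L steps leave different vertices, and each edge has two endpoints. So the lists have total length at most $2r$, and the ranks are positive integers with sum at most $2m$. The sequence of ranks is determined by its set of partial sums, which is a subset of $[2m]$. Hence \emph{at most $2^{2m}$ rank sequences occur}.

\subsubsection{Counting the other steps}
Fix $v_0$, the sequence of labels, and the sequence of ranks. There are at most $n\cdot4^{2m}\cdot2^{2m}=n\,8^{2m}$ ways to do so. Given the first $t-1$ steps of a walk with these data, the number of possibilities for $e_t$, which determines $v_t$, is at most
\begin{itemize}
\item $nN$ at an \textsf F step;
\item $mN$ at a \textsf C step, since $v_t$ is one of at most $f\le m$ earlier vertices other than $v_{t-1}$;
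\item $1$ at an \textsf L step, since the rank is known;
\item $m$ at an \textsf O step, since $e_t$ was used earlier.
\end{itemize}
Thus the walks with these data contribute at most
\begin{align*}
&p^{f+c}\,(nN)^f\,(mN)^c\,m^{2m-2f-c}\\
&\qquad=(n\nu)^f\,(m^2\nu)^c\,(m^2)^{m-f-c}\le K^{2m},
\end{align*}
because the last three exponents are non-negative and sum to $m$. This proves \eqref{eq:moment}.

\subsection{Tail Bound}

By \eqref{eq:split}, \eqref{eq:moment}, the triangle inequality in $L^{2m}$, and $8\binom d2\le4d^2$,
\[
\E\|\bB\|^{2m}\le n\,(4d^2K)^{2m}.
\]
Take $m=\lceil6\log n\rceil$. Markov's inequality gives
\[
\mathbb P\{\|\bB\|>12d^2K\}\le n\,3^{-2m}\le n^{-11}.
\]
As $n\ge2$, we have $m\le8\log n\le8\sqrt n$. Hence $K\le8\max\{\sqrt{n\nu},\log n\}$, and the theorem follows. \qed

\section{Proof of Lemma \ref{lem:avg}}
\label{app:avg}

We use Bernstein's inequality \cite[Chapter 2]{BLM} in the following form. If $S$ is a sum of independent centered variables, each at most $M$ in absolute value, and $\operatorname{Var}[S]\le V$, then for $x>0$,
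\[
\mathbb P\left\{|S|>\sqrt{2Vx}+\tfrac23Mx\right\}\le2\exp(-x).
\]

Let $i\in C_a^*$ and $j\in[n]$. Then
\[
s_a(\bP\bB)_{ij}=\sum_{e\ni j}h_e\xi_e,\qquad h_e:=|(e\cap C_a^*)\setminus\{j\}| .
\]
Here $h_e\le d$. Also $\sum_{e\ni j}h_e\le s_aN$, since each node of $C_a^*\setminus\{j\}$ shares $N$ edges with $j$. By \eqref{eq:xi}, we may take $M=d$ and $V=ds_a\nu$. With $x=13\log n$ and $s_a\ge s$, we obtain
\[
|(\bP\bB)_{ij}|\le\frac{\sqrt{26d\,s\nu\log n}+9d\log n}{s}
\]
outside an event of probability at most $2n^{-13}$. Since $\sqrt{26d}+9d\le13d\le7d^2$ for $d\geq 2$, a union bound over the $n^2$ entries finishes the proof. \qed

\end{document}
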